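# Minimax Scaling Laws for Planned Test-Time Scaling with a Black-Box Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Planned test-time scaling generates reasoning branches in coordinated blocks of size $k$ and repeats the blocks until a budget $K$ is spent. Can this improve the *exponent* of pass@$K$ scaling over every independent decoding rule, and how large must $k$ be? We answer both questions in the worst case, under two assumptions: the planner accesses an autoregressive model only through next-token probabilities, and a correct outline is distributed according to that model.

Over models on which repeated sampling has error $O(K^{-\theta})$, with $0<\theta<1$, the minimax error at $k=K^\beta$ is $K^{-\gamma(\beta)+o(1)}$, where
$$\gamma(\beta)=\theta\,\inf_{q\in\{1,2,\dots\}}\frac{1+(q-1)\beta}{1-\theta^q}.$$
Thus uncoordinated branches cannot improve the exponent $\theta$, while coordination raises it to $\theta/(1-\theta)$. The exponent saturates exactly at $\beta=\theta$. We also determine the exponent when blocks synchronize over several rounds. These laws follow from a theorem for general tail bounds, in which one planner matches our lower bound up to polylogarithmic factors in its resources.

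## 1 Introduction

The failure rate of repeated sampling often decays roughly as a power of the number of attempts (Brown et al., 2024; Schaeffer et al., 2025). Wu et al. (2026) proposed Planned Test-Time Scaling (PTTS) to use these attempts better. A planner writes $k$ outlines jointly, an executor expands each one, and independent repetitions fill the budget $K$. Their experiments show gains that stop growing at a small branching factor $k$.

Their theory compares a fully coordinated allocation with a policy that has collapsed onto one reasoning mode. It leaves open whether coordination scales better than a well-chosen independent policy, and it does not treat $k<K$.

The answer depends on what the planner knows. In our setting, an independent policy designed with full knowledge of the outline distribution already attains the best exponent (Proposition 5). A planner working at decoding time must instead discover that distribution through its own rollouts. Coordination lets branches share these discoveries, and we determine how much this sharing is worth.

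For a calibrated model with black-box access, we prove three things.

1. **A general minimax theorem.** An explicit recursion gives the worst-case error under a tail bound on the model, up to polylogarithmic factors in the size and number of blocks. One planner attains it without knowing the tail bound.
2. **Exact exponents for power laws.** They show a polynomial separation from all uncoordinated decoding, a saturation threshold for $k$, and the number of synchronization rounds needed to replace blocks.
3. **Avoiding repeats is insufficient.** Independent blocks that sample without replacement have a strictly suboptimal exponent for every $0<\beta<1$.

## 2 Related Work

**Coordinated decoding.** Stochastic beam search (Kool et al., 2019) and incremental sampling (Shi et al., 2020) draw sequences without replacement. Arithmetic sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) couple branches through shared randomness. Li et al. bound the pass@$k$ of samplers with a prescribed marginal. Our lower bound allows arbitrary marginals and communication within blocks. Orseau et al. (2018) and Fijalkow et al. (2022) study enumeration and sampling, the two ends of our trade-off.

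**Search without coordination.** When the candidates and their order are known, independent searchers lose only a constant factor (Fraigniaud et al., 2016; Korman and Rodeh, 2017). Independent guessing likewise attains the optimal guesswork exponent for known memoryless sources (Salamatian et al., 2019) and unknown finite-state sources (Merhav and Cohen, 2020). We show that independence has a polynomial cost for general autoregressive models. We know of no published result giving the trade-off with block size and rounds.

**Techniques.** Our planner combines arithmetic decoding, the subtraction of sampled mass used by Shi et al., and random pruning without duplicates (Fearnhead and Clifford, 2003). Aldous and Vazirani (1994) analyze a related population method on trees. Our upper bound uses a change of measure along a distinguished path, as in Lyons et al. (1995). Hiding a subtree among decoys goes back at least to Stockmeyer (1985). The new step is a quantity defined across probability scales that controls both the upper and lower bounds.

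## 3 Planning with a Black-Box Model

We give the model (§3.1), the general theorem (§3.2), and the planner (§3.3). Proofs are in Appendix A. Logarithms are base two unless written $\ln$.

### 3.1 From Independent Branches to Coordinated Blocks

**Rollouts.** A model is a finite rooted tree with a next-token distribution at each internal node. Its leaves are *outlines*, and $\pi(o)$ is the probability of outline $o$. A *rollout* starts at the root, reads the distribution at each node it visits, and chooses a child by any rule. It learns that a node is a leaf only on arrival. The resulting outline goes to the executor.

**Planners.** A $(k,n,t)$-planner runs for $t$ rounds. Each round has $n$ blocks of at most $k$ adaptive rollouts, so its budget is $K=nk$. A block sees its own rollouts, all earlier rounds, its index, and a shared random string. It does not see the other blocks of its round. Computation is unrestricted.

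PTTS uses the block structure with $t=1$. The case $k=t=1$ includes token-level temperature, top-$p$, and arithmetic sampling.

**Assumption (calibration).** The problem has a hidden reference outline $o^*\sim\pi$, which the executor turns into a correct solution.

The failure probability is then at most the *residual error*
$$\epsilon=\mathbb E\big[1-\pi(\text{outlines produced})\big].$$
Equality holds when no other outline succeeds. In that case verifier feedback cannot help, since every verdict before the first success is the same. The minimax failure probability therefore equals the minimax residual error.

**Tail bounds.** An *envelope* is a nondecreasing map $\phi$ on the nonnegative integers with $0\le\phi(j)\le j$. The class $\mathcal M(\phi)$ consists of all models with
$$\pi\{o:\pi(o)\le2^{-j}\}\le2\cdot2^{-\phi(j)}\qquad\text{for all }j\ge0.$$
Let $\epsilon^*_\phi(k,n,t)$ be the infimum, over $(k,n,t)$-planners, of the worst residual error on $\mathcal M(\phi)$.

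### 3.2 Why Coordination Improves Pass@$K$

Suppose a region of mass $2^{-i}$ splits into indistinguishable pieces of mass $2^{-j}$, and only one piece leads to further outlines. A block finds that piece with probability at most $k2^{i-j}$. The envelope permits such an obstacle when $i\ge\phi(j)$. Nested obstacles multiply their costs, but a block gains a factor of roughly $k$ at each one.

Accordingly, call an integer interval $[i,j]$ *admissible* if $\phi(j)\le i<j$. A *chain in $[s,d]$* is a possibly empty sequence of admissible intervals with
$$s\le i_1<j_1\le i_2<j_2\le\dots\le i_q<j_q\le d.$$
Given $w\ge0$, its *value* is $\sum_r(j_r-i_r-w)$. Let $D_w(s,d)$ be the largest value, with $D_w(s,d)=0$ when $d\le s$.

For $v\ge0$, set $d_0=s_0=0$ and
$$d_\tau=\min\{d:D_w(s_{\tau-1},d)>v\},\qquad s_\tau=\phi(d_\tau).\tag{1}$$
If the set is empty, this and all later $d_\tau$ are infinite. Both sequences are nondecreasing, by induction, because $D_w$ is nonincreasing in $s$. The parameters $w$ and $v$ stand for $\log k$ and $\log n$.

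**Theorem 1 (minimax error).** Fix an envelope $\phi$, reals $v,w\ge0$, and integers $t\ge1$ and $L\ge\max\{t,2\}$.

(i) If $k\ge32L^42^w$ and $n\ge12L2^v$, the planner of §3.3 with depth $L$ has error at most $3\cdot2^{-\phi(\min\{d_t,L\})}$ on every model in $\mathcal M(\phi)$.

(ii) If $d_t\le L$, $k\le2^w/(64L)$ and $n\le2^v/(4L)$, then $\epsilon_\phi^*(k,n,t)\ge\frac12\,2^{-\phi(d_t)}$.

Here $2^{-L}$ is the smallest probability scale considered, so the powers of $L$ are polylogarithmic in that scale. Taking $2^w=64Lk$ and $2^v=4Ln$ gives the following.

**Corollary 2 (one planner for all envelopes).** Let $L\ge\max\{t,2\}$. Run the planner of §3.3 for $t$ rounds with $48L^2n$ blocks of size $2^{11}L^5k$. For every envelope $\phi$, its worst error on $\mathcal M(\phi)$ is at most
$$\max\{6\,\epsilon^*_\phi(k,n,t),\ 3\cdot2^{-\phi(L)}\}.$$

### 3.3 Instantiation

**Probes.** At the start of a round, let $\mu$ be the mass of the outlines not yet produced, and stop if $\mu=0$. Arrange these outlines lexicographically as consecutive half-open intervals $I_o\subseteq[0,\mu)$ of length $\pi(o)$.

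A *probe* at $x$ returns the outline whose interval contains $x$, together with that interval. It costs one rollout: at each node, subtract the known mass of earlier rounds' outlines from each child and follow the child whose range contains $x$. A probe at $x\ge\mu$ is free and returns the dummy interval $[\mu,\infty)$.

**Cells.** A *cell of level $j$* is an interval $[a,a']$ with $a\in2^{-j}\mathbb Z_{\ge0}$ and $a'=a+2^{-j}$. An outline with $I_o=[l,r)$ is *inside* it if $a<l$ and $r\le a'$. A cell is *live* if some outline is inside it. Equivalently, the intervals returned at its endpoints leave a gap between them. Every ancestor of a live cell is live.

**Refine-and-Prune.** Assume $b=\lfloor k/L\rfloor\ge2$, and let $\sigma$ be the largest integer with $\mu\le2^{-\sigma}$. Each block independently does the following.

1. Probe the endpoints of $[0,2^{-\sigma}]$, and let the beam $B_\sigma$ consist of this cell.
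2. For $j=\sigma+1,\dots,L$:
   - Probe the midpoint of every cell in $B_{j-1}$. The live halves are the *candidates*.
   - Let $B_j$ be a uniformly random set of $b$ candidates, or all of them if there are fewer.

A block makes at most $2+(L-1)b\le k$ rollouts. It does not use $\phi$.

## 4 Scaling Laws

### 4.1 Setup

Fix $0<\theta<1$ and put $\alpha=\theta/(1-\theta)$. A *power-law envelope* satisfies $\phi(j)=\theta j+O(1)$. Implicit constants may depend on this envelope.

These envelopes describe the models on which the repeated-sampling error $\sum_o\pi(o)(1-\pi(o))^K$ is $O(K^{-\theta})$. In one direction, the error is at most $\sum_j2^{1-\phi(j)}\exp(-K2^{-j-1})=O(K^{-\theta})$. In the other, $2^{j-1}$ samples miss each outline of probability at most $2^{-j}$ with probability at least $1/2$.

### 4.2 Main Results and Discussion

For $\beta\in[0,1]$, define $\gamma_0(\beta)=0$ and
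$$\gamma_t(\beta)=\theta\inf_{q\in\{1,2,\dots\}}\max\left\{\frac{1+(q-1)\beta}{1-\theta^q},\ \gamma_{t-1}(\beta)+1+(q-1)\beta\right\}.\tag{2}$$

**Theorem 3 (exact exponent).** Fix a power-law envelope $\phi$. Let $K=nk$, $\beta=\log k/\log K$ and $1\le t\le\log K$. As $K\to\infty$, uniformly in $k$ and $t$,
$$\log\frac1{\epsilon_\phi^*(k,n,t)}=\gamma_t(\beta)\log K+O\big((\log\log K)^2\big).$$
If $\beta$ is bounded away from zero, the remainder is $O(\log\log K)$.

**Corollary 4.** In the setting of Theorem 3:

(a) *Small blocks do not improve the exponent.* For $k=K^{o(1)}$ and $t=1$, the minimax error is $K^{-\theta+o(1)}$.

(b) *The gain saturates.* Every exponent $\gamma_t(\beta)$ is at most $\alpha$, and $\gamma_1(\beta)=\alpha$ if and only if $\beta\ge\theta$.

(c) *Rounds can replace blocks.* For $k=1$ the exponent is $\theta+\theta^2+\dots+\theta^t$. To reach error $K^{-\alpha}(\log K)^{O(1)}$, it is necessary and sufficient to use $(1+o(1))\log\log K/\log(1/\theta)$ rounds.

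| Planner | $\beta=0$ | $0.1$ | $0.25$ | $0.5$ | $1$ |
|---|---|---|---|---|---|
| Repeated sampling | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Blocks without replacement (at most) | 0.500 | 0.550 | 0.625 | 0.750 | 1 |
| Optimal, one round | 0.500 | 0.686 | 0.833 | 1 | 1 |
| Optimal, two rounds | 0.750 | 0.893 | 1 | 1 | 1 |

*Table 1: Worst-case error exponents for $\theta=1/2$ and $k=K^\beta$. Larger is better.*

The integer $q$ in (2) counts nested obstacles. As blocks shrink, the hardest model uses more of them.

### 4.3 Ablations

**Removing the black-box restriction.** The lower bound comes from limited access to the model. The next observation uses the classical search allocation of Koopman (1957).

**Proposition 5.** Under a power-law envelope, a sampling distribution chosen with full knowledge of $\pi$ has error $O(K^{-\alpha})$ after $K$ independent draws.

**Removing refinement.** A natural simpler planner only avoids repeats within each block.

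**Proposition 6.** For some power-law envelope, one round of independent blocks, each drawing $k=K^\beta$ outlines successively from $\pi$ without replacement, has worst-case error $\Omega(K^{-\theta(1+\alpha\beta)})$. Moreover, $\theta(1+\alpha\beta)<\gamma_1(\beta)$ for $0<\beta<1$.

## 5 Conclusion

For calibrated models accessed through next-token probabilities, coordination changes the worst-case scaling exponent. Equation (2) determines how that exponent depends on block size and synchronization.

The lower bounds use models that depend on the budget. They do not cover planners that gain further information through training or different prompts. The saturation at $k=K^\theta$ agrees qualitatively with the ablation of Wu et al., but our logarithmic factors preclude a numerical prediction at their budget of 64.

## Appendix A: Proofs

**Result 1: The envelope limits the number of live cells.** Fix a model in $\mathcal M(\phi)$ and one round. For $i\le j$, define
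$$\lambda(i,j)=\max_{i\le l\le j}\big(l-\max\{i,\phi(l)\}\big)\ge0.$$
When positive, this is the length of an admissible interval within $[i,j]$. Appending that interval to a chain shows that, for $\sigma\le i\le j$,
$$D_w(\sigma,j)\ge D_w(\sigma,i)+\lambda(i,j)-w.\tag{3}$$
When $\lambda(i,j)=0$, inequality (3) follows from monotonicity.

**Proposition 7.** For $0\le i<j<L$, a level-$i$ cell $J$ contains at most $8L\,2^{\lambda(i,j)}$ live cells of level $j$.

*Proof.* Write $\lambda=\lambda(i,j)$ and regard cells as half-open. For $i\le l\le j$, outlines of probability at most $2^{-l}$ cover a subset of $J$ of length at most
$$\min\{2^{-i},2^{1-\phi(l)}\}\le2^{1+\lambda-l}.\tag{4}$$
Hence at most $2\cdot2^\lambda$ level-$j$ cells in $J$ are covered entirely by intervals of length at most $2^{-j}$.

Every other live cell meets a longer interval, possibly the dummy. Each such interval meets at most two live cells, since a cell contained in it is not live. At most two of these intervals meet $J$ without being contained in it. For each $i\le l<j$, (4) allows at most $4\cdot2^\lambda$ contained intervals with length in $(2^{-l-1},2^{-l}]$. The total is at most
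$$2\cdot2^\lambda+4+8(j-i)2^\lambda\le8L2^\lambda.\qquad\square$$

**Result 2: One chain bounds the total cost of pruning.**

**Proposition 8.** Let $k\ge32L^42^w$ and $1\le d\le L$. In a round starting at level $\sigma$, a block produces any given remaining outline $o$ with $\pi(o)>2^{-d}$ with probability at least $2^{-1-D_w(\sigma,d-1)}$.

*Proof.* If $0\in I_o$, the first probe finds $o$. Otherwise $o$ is inside the initial cell. Let $J_\sigma\supset\dots\supset J_f$ be all the cells of level at least $\sigma$ that have $o$ inside, and call them the *spine*. Since $2^{-f}>\pi(o)$, we have $f\le d-1$.

The midpoint of $J_f$ lies in $I_o$, since otherwise $o$ would be inside one of its halves. It therefore suffices to bound $\Pr[J_f\in B_f]$.

Let $M_j$ be the number of candidates at step $j$, and put
$$\rho_j=\min\{1,b/M_j\},\qquad P_j=\prod_{\sigma<l\le j}\rho_l.$$
Let $Q$ be the law of the process in which each $B_j$, for $j\le f$, is chosen uniformly among the permitted subsets containing $J_j$. Given that $J_j$ is a candidate, the original step keeps it with probability $\rho_j$. Multiplying over steps gives
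$$\Pr[J_f\in B_f]=\mathbb E_Q[P_f].\tag{5}$$

Under $Q$, each other candidate at step $j$ is kept with conditional probability at most $\rho_j$, because $(b-1)/(M_j-1)\le b/M_j$ when $M_j>b$.

Consider a live cell $V\subset J_\sigma$ of level $j\le f$ that is off the spine. Let $J_i$ be the smallest spine cell containing it. Then $V$ is a candidate exactly when its ancestors at levels $i+1,\dots,j-1$ are kept. Each $\rho_l$ is determined before the selection at step $l$, so successive conditioning yields
$$\mathbb E_Q\big[\mathbf 1\{V\text{ is a candidate}\}\,P_i/P_{j-1}\big]\le1.$$

Let $A_{ij}\ge1$ count the live level-$j$ cells in $J_i$. Summing over all such $V$, each with its own $i$ and $j$, define
$$Y=\sum_V\mathbf 1\{V\text{ is a candidate}\}\frac{P_i}{P_{j-1}A_{ij}}.$$
Each pair $(i,j)$ contributes at most one in expectation, so $\mathbb E_QY\le L^2/2$. Thus $Y\le L^2$ with $Q$-probability at least $1/2$.

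On this event we prove $P_j\ge2^{-D_w(\sigma,j)}$ by induction. It holds at $j=\sigma$, and it is preserved when $\rho_j=1$. If $\rho_j<1$, there are $M_j-1\ge M_j/2$ candidates off the spine. Their contribution to $Y$ gives
$$\frac{M_j}{2P_{j-1}}\min_{\sigma\le i<j}\frac{P_i}{A_{ij}}\le L^2.$$
Using Proposition 7, the bound $b\ge16L^32^w$, the induction hypothesis and (3),
$$P_j=\frac{bP_{j-1}}{M_j}\ge\frac b{2L^2}\min_i\frac{P_i}{A_{ij}}\ge\min_iP_i\,2^{w-\lambda(i,j)}\ge2^{-D_w(\sigma,j)}.$$
The claim follows from (5). $\square$

*Proof of Theorem 1(i).* Let $\mathcal E_\tau$ be the event that every outline of probability greater than $2^{-\min\{d_\tau,L\}}$ is produced by round $\tau$. The event $\mathcal E_0$ always holds.

Suppose $\mathcal E_{\tau-1}$ holds. If $d_{\tau-1}\ge L$, then $\mathcal E_\tau$ holds too. Otherwise $\mu\le2^{1-s_{\tau-1}}$, so $\sigma\ge s_{\tau-1}-1$. Put $d=\min\{d_\tau,L\}$. Trimming one unit from the left of a chain lowers its value by at most one, so (1) gives
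$$D_w(\sigma,d-1)\le D_w(s_{\tau-1},d-1)+1\le v+1.$$
By Proposition 8, the $n$ blocks miss a given required outline with probability at most $\exp(-n2^{-v}/4)\le\exp(-3L)$.

There are fewer than $2^L$ required outlines and at most $L$ rounds. Hence $\mathcal E_t$ fails with probability at most $L2^L\exp(-3L)\le2^{-L}$. The error is at most $2\cdot2^{-\phi(\min\{d_t,L\})}+2^{-L}$, and $\phi(L)\le L$ completes the proof. $\square$

**Result 3: Every chain can be made unavoidable.**

*Proof of Theorem 1(ii).* We construct a random model. Choose an integer $h$ with $16L\le2^h<32L$, so that $2^{h+1}k\le2^w$.

*Step 1: normalize the chains.* For each $\tau\le t$, take a chain in $[s_{\tau-1},d_\tau]$ of value greater than $v$. Delete its intervals of length at most $w$, which does not lower the value. By minimality of $d_\tau$, the last interval ends at $d_\tau$. By admissibility, it lies in $[s_\tau,d_\tau]$.

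Replace the part of the chain in $[s_\tau,d_\tau]$ by that whole interval. An interval straddling $s_\tau$ is cut there and remains admissible, since $\phi$ is nondecreasing. Delete it if its new length is at most $w$.

The value still exceeds $v$, and every interval is longer than $w$. Call $[s_\tau,d_\tau]$ the *checkpoint* of round $\tau$, and call the other intervals its *gates*.

*Step 2: build the tree.* List the intervals of all chains, in order of round and then position, as stages $1,\dots,m$. The gates have disjoint interiors in $[0,s_t]$, so $m\le s_t+t\le2L$. If stage $\ell$ is the interval $[i,j]$ of round $\tau$, set
$$x_\ell=i,\qquad y_\ell=\max\{j,d_{\tau-1}\}-1,\qquad N_\ell=2^{y_\ell-x_\ell}.$$
Both $x_\ell$ and $y_\ell$ are nondecreasing. Since $\phi(j)\le i$, $\phi(d_{\tau-1})=s_{\tau-1}\le i$ and $j-i>w\ge h+1$, we have
$$\phi(y_\ell+1)\le x_\ell,\qquad N_\ell\ge2^h.\tag{6}$$
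For $\ell<m$, define $p_\ell$ and $c_\ell$ by
$$p_\ell N_\ell=\max\{2^{y_\ell-x_{\ell+1}},2^h\},\qquad c_\ell=\frac{N_{\ell+1}}{p_\ell N_\ell}.$$
The maximum is a power of two and is at most both $N_\ell$ and $N_{\ell+1}$. Thus $p_\ell\le1$ and $c_\ell$ is a positive integer.

Every stage-$\ell$ node has mass $2^{-y_\ell}$. The root has $N_1$ children of stage 1. A node of stage $\ell<m$ is independently *open* with probability $p_\ell$, in which case it has $c_\ell$ children of stage $\ell+1$. Closed nodes and stage-$m$ nodes are leaves.

The children of an open node have total mass $2^{-x_{\ell+1}}/(p_\ell N_\ell)$, a power of two that is at most $2^{-y_\ell}$. Any leftover mass becomes one extra leaf, which therefore has mass at least $2^{-y_\ell-1}$. Treat leftover mass at the root in the same way. That leaf, if present, has mass at least $1/2$.

*Step 3: check the envelope.* Let $W_\ell$ be the number of stage-$\ell$ nodes divided by $N_\ell$. This is a martingale with $W_1=1$ and
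$$\mathbb E(W_{\ell+1}-W_\ell)^2\le\frac1{p_\ell N_\ell}\le2^{-h}.$$
Hence $\operatorname{Var}W_m\le1/8$. Let $\mathcal G$ be the event that $W_\ell\le2$ for all $\ell$. Kolmogorov's inequality gives $\Pr[\mathcal G^c]\le1/8$, and Cauchy–Schwarz gives
$$\mathbb E[W_m\mathbf 1_{\mathcal G^c}]\le\Pr[\mathcal G^c]+\sqrt{\operatorname{Var}(W_m)\Pr[\mathcal G^c]}\le\tfrac14.\tag{7}$$

On $\mathcal G$ the model belongs to $\mathcal M(\phi)$. Indeed, the tail bound is automatic for $j\le1$. For $j\ge2$, take the first stage with $y_\ell+1\ge j$. If there is none, no outline has probability at most $2^{-j}$. Otherwise all such outlines lie at or below stage-$\ell$ nodes. By (6), these nodes have total mass at most $2^{1-x_\ell}\le2^{1-\phi(j)}$.

*Step 4: bound the progress of one round.* For a gate $[i,j]$ at stage $\ell$, we have $x_{\ell+1}\ge j$ and $y_\ell\ge j-1$. Therefore
$$kp_\ell\le k2^{h+1-(j-i)}\le2^{-(j-i-w)}.$$
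The checkpoint of round $\tau$, at stage $m_\tau$ say, satisfies $k/N_{m_\tau}\le2^{-(d_\tau-s_\tau-w)}$. Multiplying along the chain,
$$\frac k{N_{m_\tau}}\prod_{\text{gates }\ell\text{ of round }\tau}kp_\ell\le2^{-v}.\tag{8}$$

Fix a planner and its random string. Let $U_\tau$ count the stage-$m_\tau$ nodes unvisited after round $\tau$. Put $u_\tau=\mathbb EU_\tau/N_{m_\tau}$ and $u_0=1$.

At the start of round $\tau$, call a node *fresh* if it lies at or below an unvisited stage-$m_{\tau-1}$ node. In the first round all nodes are fresh. Condition on the earlier rounds and on the states of all nodes that are not fresh. A node's state is revealed only by visiting it, so fresh states remain independent with their original laws. Averaging over the conditioning, the expected number of fresh stage-$m_\tau$ nodes is $u_{\tau-1}N_{m_\tau}$.

Now follow a single block. To visit a fresh stage-$m_\tau$ node, it must find a fresh open node at every gate of the round. When it first succeeds at one gate, it has seen no fresh node of the next gate. It visits at most $k$ nodes of each stage, and it sees no other block of its round. Its conditional chance of passing gate $\ell$, given that it passed the preceding gates, is therefore at most $kp_\ell$.

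By (8), the block visits at most $2^{-v}N_{m_\tau}$ fresh stage-$m_\tau$ nodes in expectation. Summing over blocks gives $u_\tau\ge u_{\tau-1}-n2^{-v}$. Hence $u_t\ge1-tn2^{-v}\ge3/4$.

*Step 5: conclude.* We have $m_t=m$ and $U_t/N_m\le W_m$, so (7) gives $\mathbb E[U_t\mathbf 1_{\mathcal G}]\ge N_m/2$. Each unvisited stage-$m$ node is a missing outline of mass $2^{-y_m}$, and $N_m2^{-y_m}=2^{-s_t}$. Averaging over the random string, some model in $\mathcal M(\phi)$ has error at least $2^{-s_t}/2$. $\square$

### A.1 Closed-Form Analysis for Power Laws

*Proof of Theorem 3.* Suppose $|\phi(j)-\theta j|\le a$, and put $a'=a/(1-\theta)$.

*Chains.* For $d\ge s$, let $\Lambda_q(s,d)$ be the greatest total length of a chain in $[s,d]$ with at most $q$ intervals. We claim that
$$\big|\Lambda_q(s,d)-\min\{d-s,(1-\theta^q)d\}\big|\le a'.\tag{9}$$

For the lower bound, let $\phi^r$ denote the $r$th iterate. Use those intervals $[\max\{s,\phi^r(d)\},\phi^{r-1}(d)]$, $1\le r\le q$, that have positive length. They cover $[\max\{s,\phi^q(d)\},d]$, and $\phi^q(d)\le\theta^qd+a'$.

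For the upper bound, $\Lambda_q\le d-s$ is clear. We show by induction that $q$ intervals ending by $j$ have total length at most $(1-\theta^q)j+a\sum_{r=0}^{q-1}\theta^r$. If the last interval is $[i,j]$, then $i\ge\theta j-a$, and the total is at most
$$(1-\theta^{q-1})i+a\sum_{r=0}^{q-2}\theta^r+j-i\le(1-\theta^q)j+a\sum_{r=0}^{q-1}\theta^r.$$
This proves (9).

*The recursion.* We have $D_w(s,d)>v$ exactly when $\Lambda_q(s,d)>v+qw$ for some $q\ge1$. By (9), $d_\tau=F(s_{\tau-1})+O(1)$, where
$$F(s)=\inf_{q\ge1}\max\left\{\frac{v+qw}{1-\theta^q},\ s+v+qw\right\}.$$
Define $\Gamma_0=0$ and $\Gamma_\tau=\theta F(\Gamma_{\tau-1})$. The map $\theta F$ is $\theta$-Lipschitz, so uniformly in $t$,
$$s_t=\Gamma_t(v,w)+O(1).\tag{10}$$
By homogeneity, $\Gamma_t(\log n,\log k)=\gamma_t(\beta)\log K$. Taking $q=1$ shows inductively that $\Gamma_t\le\alpha(v+w)$, and hence $d_t\le(v+w)/(1-\theta)+O(1)$.

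*Stability.* Suppose $v,w=O(\log K)$, and let $q_0$ be the least integer with $\theta^{q_0}\le(\log K)^{-2}$. Every term of $F(s)$ with $q\ge q_0$ is at least $s+v+q_0w$, and the term $q_0$ exceeds this by $O(1)$. Restricting to $q\le q_0=O(\log\log K)$ thus changes $F$ by $O(1)$.

Consequently, changing $v$ and $w$ by $O(\log\log K)$ changes $F$ by $O((\log\log K)^2)$. By contraction, the same bound holds for $\Gamma_t$. If $w=\Omega(\log K)$, comparison with $q=1$ shows that only bounded $q$ matter, and the change is $O(\log\log K)$.

*Applying Theorem 1.* Take $L=\lceil2\log K/(1-\theta)\rceil$. For large $K$, both choices below satisfy $d_t\le L$.

- For the lower bound on the error, use $2^v=4Ln$ and $2^w=64Lk$.
- For the upper bound when $k\ge768L^5$, divide each block into $12L$ blocks of size $\lfloor k/(12L)\rfloor$. Use $2^v=n$ and $2^w=k/(768L^5)$.

In both cases, (10) and stability give the claimed estimate.

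It remains to prove the upper bound when $k<768L^5$. In each round, make $K$ independent uniform probes of $[0,\mu)$. Fewer than $K$ remaining outlines have probability above $3L\mu/K$, and each is missed with probability at most $\exp(-3L)$. Except with probability $tK\exp(-3L)\le2^{-L}\le K^{-\alpha}$, the remaining masses therefore satisfy $\mu_\tau\le C(3L\mu_{\tau-1}/K)^\theta$ for a constant $C$. Iterating,
$$\epsilon\le K^{-(\theta+\dots+\theta^t)}(\log K)^{O(1)}.\tag{11}$$
Equation (2) gives $\gamma_t(0)=\theta(\gamma_{t-1}(0)+1)=\theta+\dots+\theta^t$. Since $\log k=O(\log\log K)$ in this case, stability finishes the proof. $\square$

*Proof of Corollary 4.* For (a), $\gamma_1(\beta)\ge\theta$, while $\limsup_{\beta\to0}\gamma_1(\beta)\le\theta/(1-\theta^q)$ for every $q$.

For (b), the bound $\gamma_t\le\alpha$ was shown above. Equality at $t=1$ means that $(q-1)\beta\ge\theta+\dots+\theta^{q-1}$ for every $q\ge2$. The case $q=2$ reads $\beta\ge\theta$, and it implies all the others.

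For (c), $\gamma_t(0)=\alpha(1-\theta^t)$. By (11), $\theta^t\le1/\log K$ suffices. By Theorem 3, it is necessary that $\theta^t\log K=O((\log\log K)^2)$. $\square$

### A.2 Proofs of the Ablations

*Proof of Proposition 5.* There are $O(2^{(1-\theta)j})$ outlines with probability in $(2^{-j-1},2^{-j}]$. Summing over $j$, the number of outlines with $\pi(o)>u$ and the quantity
$$Z=\sum_{\pi(o)>u}\ln(\pi(o)/u)$$
are both $O(u^{\theta-1})$. Choose $u=\Theta(K^{-1/(1-\theta)})$ with $Z\le K$. Sample each such outline with probability $\ln(\pi(o)/u)/Z$, or sample arbitrarily if $Z=0$.

After $K$ draws, such an outline is missed with probability at most $u/\pi(o)$. These outlines contribute $O(u^\theta)$ to the error, and the others have total mass $O(u^\theta)$. Finally, $u^\theta=O(K^{-\alpha})$. $\square$

*Proof of Proposition 6.* Take $\pi(o_r)\propto r^{-1-\alpha}$ for $1\le r\le R$. These models obey one power-law envelope for all $R$. Choose $R$ sufficiently large in terms of $K$.

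Removing fewer than $k$ outlines leaves mass at least $ck^{-\alpha}$, for a constant $c>0$. Each draw therefore produces $o$ with probability at most $\pi(o)k^\alpha/c$. Outlines with $\pi(o)\le c/(2Kk^\alpha)$ are missed with probability at least $1/2$, and their total mass is $\Omega((Kk^\alpha)^{-\theta})$. This is the stated error bound.

The function $\gamma_1$ is concave, being an infimum of affine functions. It agrees with the line $\theta(1+\alpha\beta)$ at $\beta=0$ and $\beta=1$, and it exceeds that line at $\beta=\theta$. It therefore exceeds the line throughout $(0,1)$. $\square$
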